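# Approximability of Minimum Solving Sets for Distance-Based Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A solving set is a subset of a data set that identifies its top $n$ outliers, when each object is weighted by the sum of the distances to its $k$ nearest neighbors. Angiulli, Basta and Pizzuti proved that finding a smallest solving set, or a smallest robust one, is NP-hard in general metric spaces. Here the approximation threshold of both problems is determined. For $N$ objects and $K=\max\{n,k\}$, a deterministic polynomial time algorithm with ratio $(1+o(1))\ln(N/K)$ is given. The ratio $(1-\epsilon)\ln(N/K)$ is shown to be NP-hard to achieve, even for the Euclidean distance, for all fixed $n\ge1$ and $k\ge2$ and for parameters growing as fast as $N^\gamma$, $\gamma<1$. Data of fixed dimension are then considered, with $k$ part of the input. Both problems are NP-hard already on the real line, but their approximability differs. The solving set problem has a polynomial time approximation scheme in every fixed doubling dimension. The robust problem is APX-hard in $\mathbb R^8$, and can be approximated within a constant that does not depend on the dimension.

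**Index Terms**—Distance-based outliers, solving set, approximation algorithms, hardness of approximation.

## 1 Introduction

Distance-based methods regard an object as an outlier when it lies far from its nearest neighbors. Applying this criterion to a new object requires, in principle, the whole data set. Angiulli, Basta and Pizzuti [1] showed that a subset, called a *solving set*, can be kept instead. It contains the top outliers and has enough further objects to prove that nothing discarded is an outlier. A *robust* solving set also classifies its own members correctly.

The cost of a prediction grows with the size of the set kept, so one would like this set to be as small as possible. The main theorem of [1] (Theorem 5.7) states that minimizing it is NP-hard for $k>1$, with or without robustness. Its proof uses a metric defined from a graph. It does not say how closely the minimum can be approached, nor what happens for Euclidean or low dimensional data.

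This paper answers these questions. Writing $N$ for the number of objects and $K=\max\{n,k\}$, the results are the following:

- both problems are NP-hard to approximate within $(1-\epsilon)\ln(N/K)$ in Euclidean space (Theorem 5.2);
- both can be approximated within $\ln\mu+\ln\ln\mu+12$, where $\mu=\max\{3,N/K\}$, for every distance and all $n$ and $k$, so that the lower bound is tight (Theorem 6.2);
- both are NP-hard on the real line, with a single outlier (Theorem 5.4);
- in every fixed doubling dimension the minimum solving set has a polynomial time approximation scheme (PTAS), whose exponent does not depend on $n$ or $k$ (Theorem 6.4);
- the minimum robust solving set has no PTAS in $\mathbb R^8$ unless P = NP (Theorem 5.5), but has a 15-approximation in every fixed doubling dimension (Theorem 6.5).

All the algorithms return sets that satisfy the definitions of [1] exactly. Only the cardinality is approximated.

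Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 recasts solving sets as covers. The lower bounds are proved in Section 5 and the algorithms are given in Section 6. Section 7 concludes.

## 2 Related Work

Distance-based outliers go back to Knorr and Ng [2]. Ramaswamy et al. [3] ranked objects by the distance to the $k$-th neighbor, and Angiulli and Pizzuti [4] by the sum of the first $k$ distances, which is the weight used here.

The closest work is [1], where solving sets are defined and their minimization is proved NP-hard by a reduction from $k$-domination in graphs. The algorithms of [1] come with no bound relative to the minimum size. Later papers give distributed [5] and GPU [6] versions and reduce the number of distance computations [7]. We know of no later improvement of the complexity result. Approximation bounds are known for nearest neighbor condensation [8], but that problem concerns labelled data and a different consistency condition.

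Our logarithmic lower bound rests on the hardness of Set Cover, proved by Dinur and Steurer [9] after work of Feige and Moshkovitz. For general metrics and fixed $k$, such a bound is to be expected from the link with domination found in [1]. Theorem 5.2 obtains it for Euclidean data and with the right dependence on $n$ and $k$.

For covering integer programs, the knapsack cover inequalities of Carr et al. [10] lead to logarithmic ratios [11]. Chekuri and Quanrud [12] obtain $\ln\Delta+\ln\ln\Delta+O(1)$, where $\Delta$ is the largest number of constraints involving one variable, by randomized rounding followed by repair. The natural covering program for solving sets has up to $N$ constraints per object, so a direct application gives about $2\ln N$. We borrow these inequalities, the rounding and repair scheme, and reweighting in the style of Brönnimann and Goodrich [13]. The new step is a single test set per object, which handles all its constraints together and makes the repair cost independent of $k$.

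The PTAS uses the neighborhood growing method that Nieberg and Hurink [14] developed for domination in unit disk graphs. That method needs local constraints and local solutions of bounded size. Neither is available when $k$ is large, and our contribution there is a reduction that restores both.

## 3 Problem Formulation

Let $D$ be a set of $N$ objects with a distance dist, and let $1\le n,k\le N$. For $q\in D$ and $X\subseteq D$, the *weight* $w_j(q,X)$ is the sum of the $j$ smallest values $\mathrm{dist}(q,s)$, $s\in X$. If $q\in X$, then $q$ counts as its own neighbor. If $|X|<j$, the weight is $\infty$.

Let $w^*$ be the $n$-th greatest of the weights $w_k(p,D)$, $p\in D$. The set of *outliers* is $O=\{p\mid w_k(p,D)\ge w^*\}$, and the set of *inliers* is $I=D-O$.

**Definition 3.1** ([1]): Let $S\subseteq D$ have at least $K=\max\{n,k\}$ objects, and let $lb(S)$ be the $n$-th greatest of the weights $w_k(p,D)$, $p\in S$. Then $S$ is a *solving set* if $w_k(q,S)<lb(S)$ for all $q\in D-S$. It is *robust* if, moreover, the conditions $w_k(p,D)<lb(S)$ and $w_k(p,S)<lb(S)$ are equivalent for all $p\in D$.

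We write $\mathit{opt}$ and $\mathit{ropt}$ for the minimum size of a solving set and of a robust solving set. Thus $K\le \mathit{opt}\le \mathit{ropt}$.

The algorithms take the distance matrix as input. Running times are in the bit model when its entries are rational. For other distances, exact arithmetic is assumed. The reductions produce points with rational coordinates.

We denote by $B(p,r)$ the set of objects within distance $r$ of $p$. A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. Subsets of $\mathbb R^d$ have doubling dimension $O(d)$. For a function $a$ on $D$, we put $a(X)=\sum_{s\in X}a(s)$.

## 4 Solving Sets as Covers

We say that $X$ *certifies* $q$ if $w_k(q,X)<w^*$. This property passes to supersets of $X$. In particular, no subset of $D$ certifies an outlier. The next statement rephrases Propositions 4.2 and 6.1 of [1].

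**Proposition 4.1:** A set $S$ is a solving set iff it certifies every object of $D-S$, and in that case $O\subseteq S$. It is a robust solving set iff it contains $O$ and certifies every inlier.

*Proof:* Since $lb(S)\le w^*$, a solving set certifies all of $D-S$. Conversely, suppose that $S$ certifies all of $D-S$. Then $O\subseteq S$, so $|S|\ge n$ and $lb(S)=w^*$. Also $|S|\ge k$, because either $S=D$ or some weight $w_k(q,S)$ is finite. Hence $S$ is a solving set. As $lb(S)=w^*$, the robustness condition always holds for an outlier, and holds for an inlier iff $S$ certifies it. □

A set that fails to certify an object can be separated by one linear inequality from all the sets that succeed. The proof uses the standard variational formula for a sum of $k$ smallest values.

**Proposition 4.2:** Suppose that $X$ does not certify $q$. Then one can compute $a:D\to\mathbb R_{\ge0}$, with $a(s)$ a nonincreasing function of $\mathrm{dist}(q,s)$, such that $a(Y)>a(X)$ for every $Y$ that certifies $q$.

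*Proof:* Let $a(s)=\max\{0,\lambda-\mathrm{dist}(q,s)\}$. For any $\lambda$, if $Y$ certifies $q$ then
$$a(Y)\ge k\lambda-w_k(q,Y)>k\lambda-w^*.$$
If $|X|\ge k$, let $\lambda$ be the $k$-th smallest distance from $q$ to $X$. Then $a(X)=k\lambda-w_k(q,X)\le k\lambda-w^*$. If $|X|<k$, let $\lambda=w^*$. Then $a(X)\le(k-1)\lambda=k\lambda-w^*$. □

## 5 On the Complexity of Approximating a Minimum Solving Set

### 5.1 Euclidean data

A *hitting set* of a hypergraph $H=(V,E)$ is a set of vertices meeting every edge. Its minimum size is denoted by $\tau(H)$. We assume that there is at least one edge and that no edge is empty. Finding a minimum hitting set is the Set Cover problem. By [9, Corollary 1.5], for every $\epsilon>0$ it is NP-hard to approximate within $1-\epsilon$ times the natural logarithm of the instance size, and hence within $(1-\epsilon)\ln(|V|+|E|)$.

**Proposition 5.1:** Let $n\ge1$ and $k\ge2$, and let $H=(V,E)$ have at least $k-1$ isolated vertices. One can construct in polynomial time a Euclidean data set of $N=|V|+|E|+n$ points such that:

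1. $\mathit{ropt}\le\tau(H)+n+k-1$;
2. from any solving set $S$, a hitting set of size at most $|S|$ can be computed.

*Proof:* Index the standard basis of $\mathbb R^N$ as $u_v$ ($v\in V$), $u_e$ ($e\in E$) and $u_1,\dots,u_n$. Put $\delta=1/(4N^2)$ and $\rho=(k-\delta/2)/(k-1)>1$. The data set consists of the points
$$s_v=\delta\Big(u_v+\sum_{e\ni v}u_e\Big),\qquad q_e=u_e,\qquad o_i=\rho u_i .$$
We have $\delta^2\le\|s_v\|^2\le N\delta^2$, with equality on the left for isolated $v$. Apart from $o_i$ itself, the points nearest to $o_i$ are therefore those of the isolated vertices. So every $o_i$ has weight $T=(k-1)\sqrt{\rho^2+\delta^2}$, and
$$k-\delta/2\le T\le k-\delta/2+k\delta^2/2<k. \tag{1}$$
Furthermore, $\|q_e-s_v\|^2$ equals $1-2\delta+\|s_v\|^2$ if $v\in e$, and $1+\|s_v\|^2$ otherwise.

Let $S_0$ consist of the $o_i$, the points of a minimum hitting set, and the points of $k-1$ isolated vertices. It contains at least $k$ points $s_v$. Hence $w_k(s_v,S_0)\le2k\delta\sqrt N<1<T$ for every $v$. Using $\sqrt{1+x}\le1+x/2$, we get for every edge $e$
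$$w_k(q_e,S_0)\le k-\delta+kN\delta^2/2\le k-7\delta/8<T. \tag{2}$$
Thus the $o_i$ are exactly the outliers, $w^*=T$, and $S_0$ is a robust solving set. This proves the first claim.

Now let $S$ be a solving set. If it contained neither $q_e$ nor any $s_v$ with $v\in e$, all its points would be at distance at least 1 from $q_e$. Then $w_k(q_e,S)\ge k>T$, which is impossible. So we obtain a hitting set by taking each $v$ with $s_v\in S$, and one vertex of each $e$ with $q_e\in S$. □

**Theorem 5.2:** Let $n(N)\ge1$ and $k(N)\ge2$ be nondecreasing integer functions, computable in time polynomial in $N$, with $K(N)=\max\{n(N),k(N)\}=O(N^\gamma)$ for some $\gamma<1$. For every $0<\epsilon<1$, it is NP-hard to approximate the minimum (robust) solving set within
$$(1-\epsilon)\ln\big(N/K(N)\big)$$
on Euclidean data sets of $N$ points with parameters $n(N)$ and $k(N)$.

*Proof:* Let $H_0$ be a hypergraph with $m$ vertices and edges in total, and let $\tau=\tau(H_0)$. Put $C=\lceil8/\epsilon\rceil$. Let $N$ be the least positive integer such that $N\ge(Cm+2)K(N)$. It is polynomially bounded in $m$. By minimality and monotonicity, $N-1<(Cm+2)K(N)$. Hence $N=(Cm+2)K$, where $K=K(N)$.

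Let $H$ consist of $CK$ disjoint copies of $H_0$ and of $2K-n\ge k$ isolated vertices. Proposition 5.1 gives a data set of exactly $N$ points with
$$\mathit{opt}\le \mathit{ropt}\le CK\tau+2K\le(1+\epsilon/4)CK\tau .$$
Apply an algorithm with the stated ratio, for either problem, and turn its output into a hitting set of $H$. In some copy of $H_0$, this set has at most
$$(1-\epsilon)(1+\epsilon/4)\ln(Cm+2)\cdot\tau$$
vertices. This is at most $(1-\epsilon/2)(\ln m)\tau$ once $m$ exceeds a constant, and smaller instances can be solved exhaustively. The result follows from [9]. □

The theorem also holds for metrics given by a rational matrix. Indeed, round every distance in Proposition 5.1 up to a multiple of $\delta^2$. This preserves the triangle inequality and the equality of the weights of the $o_i$. It raises each weight by at most $k\delta^2\le\delta/12$, which the slack in (1) and (2) absorbs.

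### 5.2 Data of fixed dimension

The construction above uses many dimensions. We now show that hardness persists in few dimensions, with $k$ part of the input. The following device lets us prescribe the threshold $w^*$.

**Proposition 5.3:** Let $k\ge3$, let $T$ be rational, and let $P\subset\mathbb Q^d$ be a finite nonempty set with $w_k(p,P)<T$ for all $p\in P$. One can construct a set $F$ of $k$ new points such that, for $D=P\cup F$ and $n=1$, we have $w^*=T$. The solving sets are exactly the sets $F\cup X$ where $X\subseteq P$ certifies all of $P-X$. The robust ones are those where $X$ certifies all of $P$.

*Proof:* Let $F$ consist of a point $o$ and of $k-1$ points displaced from it along the first axis by
$$\frac{T}{k-1}+\Big(i-\frac k2\Big)\frac{T}{k^3},\qquad i=1,\dots,k-1.$$
Place $F$ at distance greater than $T$ from $P$. The displacements are positive and sum to $T$, so $o$ has weight $T$. Every other point of $F$ has weight at most $T/2+T/k<T$ in $F$. Hence $o$ is the only outlier and $w^*=T$.

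Points of $P$ cannot help to certify points of $F$, and vice versa. A point of $F$ omitted from a set has at most $k-1$ usable neighbors there, so every solving set contains $F$. The rest follows from Proposition 4.1. □

**Theorem 5.4:** Given rational points on the real line and integers $k$ and $t$, it is NP-complete to decide whether there is a (robust) solving set of size at most $t$, even for $n=1$.

*Proof:* All distances are rational, so both problems are in NP. We reduce from Exact Cover by 3-Sets [15], using the classical positional encoding for Subset Sum. We are given distinct triples $C_1,\dots,C_m\subseteq\{1,\dots,3k\}$ and ask whether $k$ of them partition this set. We may assume $m\ge k$. By adding triples on new elements, we may also assume that $k\ge3$ is odd. Define the distinct integers
$$x_j=k\sum_{i\in C_j}(k^2+1)^i-\sum_{i=1}^{3k}(k^2+1)^i .$$
Let $1\le|J|\le k$, and let $\nu_i$ be the number of $j\in J$ with $i\in C_j$. Comparing digits in base $k^2+1$, we see that $\sum_{j\in J}x_j=0$ iff $k\nu_i=|J|$ for all $i$. This holds iff $J$ is an exact cover.

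Put $M=1+k\max_j|x_j|$ and $T=kM+1/2$. Let $P$ consist of the $x_j$ and of the two *end groups*
$$P^{+}=\{M+i/(8k^2)\mid 0\le i\le k\},\qquad P^-=-P^+ .$$
Any $k$ of the $x_j$ give every $x_j$ a weight below $2M<T$. Each end group gives its own points a weight below 1. Thus Proposition 5.3 applies. Set $t=2k$.

($\Rightarrow$) Let $X$ consist of the $k$ numbers $x_j$ of an exact cover. They sum to zero, so each point $p$ of an end group has $w_k(p,X)=k|p|\le kM+1/8<T$. Hence $F\cup X$ is a robust solving set of size $2k$.

($\Leftarrow$) Let $F\cup X$ be a solving set with $|X|\le k$. Each end group has $k+1$ points, so $X$ certifies a point $p^+\in P^+$ and a point $p^-\in P^-$. In particular $|X|=k$. From
$$kM\mp\sum_{s\in X}s\le w_k(p^\pm,X)<kM+1/2$$
we obtain $|\sum_{s\in X}s|<1/2$. Replace the points of $X\cap P^\pm$ by $\pm M$. The sum changes by at most $1/8$ and becomes an integer, so it becomes zero.

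The $x_j$ in $X$ contribute less than $M$ in absolute value. Therefore $X$ has equally many points in the two end groups, and its $x_j$ sum to zero. Since $k$ is odd, there is at least one of them. They form an exact cover. □

The two problems behave alike in [1] and in the results above. The next theorem, together with Theorem 6.4, separates them.

**Theorem 5.5:** The minimum robust solving set problem is APX-hard in Euclidean $\mathbb R^8$, even for $n=1$.

*Proof:* Minimum Vertex Cover is APX-hard on cubic graphs [16]. Let $G$ be a cubic graph with $m$ edges, so that $\tau(G)\ge m/3$.

Subdivide every edge twice, obtaining a graph with $h=3m$ edges. Color the three edges at each original vertex with the colors 1, 2, 3, and give each middle edge a color absent from its two neighbors. Then add $2h$ one-element edges, each on its own new vertex, so that every color has exactly $h$ edges. Call the resulting hypergraph $H$. Each vertex lies in at most one edge of each color, and no two vertices lie in the same set of edges.

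A hitting set of $H$ contains the $2h$ new vertices and an inner vertex of each subdivided edge. It contains both inner vertices if it has neither endpoint. Consequently a hitting set of size $z$ yields a vertex cover of $G$ of size at most $z-7m$. Conversely, a vertex cover extends to a hitting set with $7m$ more vertices. So $\tau(H)=\tau(G)+7m$.

Put $k=h+1$, $R=100h$, $\sigma=1/h^2$ and $\delta=\sigma/3$. Let $p_1,\dots,p_h$ form a regular polygon on the unit circle. Then $\langle p_i,p_{i'}\rangle\le1-\sigma$ for $i\ne i'$, and the sum $W=\sum_{i'}\|p_i-p_{i'}\|\le2h$ does not depend on $i$. Write $\mathbb R^8$ as a product of planes $\Pi_0,\dots,\Pi_3$, and let $c_1=(R,0)$, $c_2=(0,R)$, $c_3=(-R,0)$. The set $P$ consists of the following points:

- for the $i$-th edge $e$ of color $j$, a point $q_e$ with component $c_j$ in $\Pi_0$, component $p_i$ in $\Pi_j$, and zero elsewhere;
- for each vertex $v$, a point $s_v$ with component $\delta p_i$ in $\Pi_j$ whenever $v$ lies in the $i$-th edge of color $j$, and zero elsewhere.

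Let $\ell_r=\sqrt{R^2+1-2\delta+r\delta\sigma}$ for $r=1,2$. Since $\|s_v\|^2\le3\delta^2=\delta\sigma$, the distance $\|q_e-s_v\|$ is at most $\ell_1$ if $v\in e$, and at least $\ell_2$ otherwise.

The points $q_e$ of one color form a polygon with $k-1$ vertices. Every point outside the polygon of $q_e$ is at distance at least $R$ from $q_e$. Every point of another polygon is at distance at least $\sqrt2R>W+\ell_2$. Hence, for $X\subseteq P$:

- if $X$ contains the whole polygon of $q_e$ and some $s_v$ with $v\in e$, then $w_k(q_e,X)\le W+\ell_1$;
- otherwise $w_k(q_e,X)\ge W+\ell_2$.

Also, any $k$ of the points $s_v$ give every $s_v$ a weight below 1.

Choose a rational $T$ in the middle third of $[W+\ell_1,W+\ell_2]$. This interval has length at least $1/\mathrm{poly}(h)$. We can therefore round all coordinates to $O(\log h)$ bits, keeping the points distinct and each of the above weights on the same side of $T$. Now apply Proposition 5.3.

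Every hitting set of $H$ has at least $2h\ge k$ vertices, so its points certify all the $s_v$. The robust solving sets are thus exactly the sets made of $F$, the three polygons, and the points of a hitting set of $H$. It follows that
$$\mathit{ropt}=k+3h+\tau(H)=\tau(G)+19m+1\le59\,\tau(G).$$
A robust solving set of size at most $(1+\epsilon)\mathit{ropt}$ then gives a vertex cover of size at most $(1+59\epsilon)\tau(G)$. □

## 6 Algorithms for Approximating Minimum Solving Sets

### 6.1 Arbitrary distances

The first algorithm does not use the triangle inequality, and it works in two modes. In the *robust mode*, a set *serves* $q$ if it certifies $q$. In the *plain mode*, it serves $q$ if it certifies or contains $q$.

**Proposition 6.1:** Let $Q\subseteq I$, let $1\le t\le N$ be an integer, and put $\mu=\max\{3,|Q|/t\}$. In either mode, a deterministic polynomial time algorithm returns a set of at most $(\ln\mu+\ln\ln\mu+11)t$ objects that serves all of $Q$, or correctly reports that no set of at most $t$ objects does so.

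*Proof:* Let $\ell=\ln\mu$. Choose an integer $\alpha$ with $\ell+\ln\ell+7\le\alpha\le\ell+\ln\ell+9$. Put
$$h=\lceil\ln\alpha\rceil+2,\qquad \gamma=\frac1{\alpha+1},\qquad z_i=\alpha-h+(i-1)h\quad(i\ge1).$$
Since $\alpha\ge9$, we have $1\le h\le\alpha-1$.

*Test sets.* The algorithm keeps numbers $\omega(s)$, $s\in D$, all initially 1. From them it derives
$$y(s)=(\alpha+1)\,t\,\frac{\omega(s)}{\omega(D)},\qquad A=\{s\mid y(s)\ge1\}.$$
It tests each $q\in Q$, except that in the plain mode the objects of $A$ are skipped.

To test $q$, list $D-A$ by nondecreasing distance from $q$, with $q$ first if $q\notin A$. In this order, and starting at 0, give the objects consecutive intervals of lengths $y(s)$, open on the left and closed on the right. For each $z_i$ that lies in one of these intervals, let $g_i$ be the corresponding object. The lengths are less than 1, so the $g_i$ are distinct and differ from $q$. They form the *test set* $G_q$, which may be empty. The test succeeds if $A\cup G_q$ certifies $q$.

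*Reweighting.* Suppose that the test of $q$ fails. Take the function $a$ of Proposition 4.2 for $X=A\cup G_q$, and let $b=a(G_q)$. Define $c(s)=0$ on $A$ and $c(s)=\min\{1,a(s)/b\}$ elsewhere. When $b=0$, the latter means 1 if $a(s)>0$ and 0 otherwise. In the plain mode, reset $c(q)$ to 1. We claim that
$$c(Y)\ge1\ \text{ for every $Y$ serving $q$},\qquad\text{and}\qquad \sum_s c(s)y(s)\le\alpha. \tag{3}$$

If $Y$ certifies $q$, then $a(Y-A)\ge a(Y)-a(A)>b$, which implies $c(Y)\ge1$. If $Y$ serves $q$ by containing it, then $c(Y)\ge c(q)=1$.

For the second inequality, consider the function equal to $c(s)$ on the interval of $s$, and to zero beyond the last interval. It is nonincreasing and at most 1. Its integral is $\sum_sc(s)y(s)$, and splitting it at the points $z_i$ bounds it by $z_1+h\,c(G_q)\le z_1+h=\alpha$. This proves (3).

The algorithm now multiplies each $\omega(s)$ by $1+\gamma c(s)$ and starts the tests again. Suppose that a set $Y$ with $|Y|\le t$ serves all of $Q$. By (3), each update multiplies $\prod_{s\in Y}\omega(s)$ by at least $1+\gamma\ge e^{\gamma-\gamma^2/2}$. It multiplies $\omega(D)$ by at most $1+(\gamma-\gamma^2)/t$. After $J$ updates,
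$$e^{J(\gamma-\gamma^2/2)}\le\prod_{s\in Y}\omega(s)\le\omega(D)^t\le N^te^{J(\gamma-\gamma^2)},$$
and so $J\le2(\alpha+1)^2t\ln N$. If this number is exceeded, the algorithm reports that no such $Y$ exists. Otherwise it reaches a vector $y$ for which all the tests succeed. Each multiplier is a ratio of sums of input values, so bit lengths stay polynomial.

*Rounding and repair.* Let $R$ contain each $s\in D-A$ independently with probability $y(s)$. Then $\mathbb E|A\cup R|\le(\alpha+1)t$. For a tested object $q$, let $X_{q,i}$ count the members of $R$ in its list up to and including $g_i$. Let $r_q$ be the least nonnegative integer with $X_{q,i}+r_q\ge i$ for all $i$. Add to $A\cup R$ the first $r_q$ objects of the list that are not in $R$, or all of them if there are fewer.

The prefix ending at $g_i$ now has at least $i$ selected objects. Indeed, either it is entirely selected, and so contains the selected objects $g_1,\dots,g_i$, or it received all $r_q$ additions. Thus the members of $G_q$ can be replaced by distinct selected objects outside $A$ that are no farther from $q$. Since $A\cup G_q$ certifies $q$, so does the selected set. After doing this for every tested $q$, the set serves all of $Q$.

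It remains to bound its size. Every integer $r$ satisfies $\max\{0,r\}\le\alpha^{r-1}$, so the size is at most
$$\Phi=|A\cup R|+\sum_q\sum_i\alpha^{\,i-1-X_{q,i}} .$$
The prefix ending at $g_i$ has total length at least $z_i$. By independence, with the product taken over this prefix,
$$\mathbb E\,\alpha^{-X_{q,i}}=\prod_s\big(1-(1-1/\alpha)y(s)\big)\le e^{-(1-1/\alpha)z_i}.$$
We have $(1-1/\alpha)h\ge\ln\alpha+1$ and $(1-1/\alpha)z_1\ge\alpha-h-1$. Summing a geometric series, the expected contribution of one object $q$ to $\Phi$ is at most
$$2e^{1+h-\alpha}\le2e^4\alpha e^{-\alpha}\le\frac{2(\ell+\ln\ell+7)}{e^3\mu\,\ell}\le\frac{16}{e^3\mu}<\frac1\mu .$$
Here we used that $xe^{-x}$ decreases for $x\ge1$, and that $\ell\ge1$. Hence $\mathbb E\,\Phi\le(\alpha+2)t$.

Conditional expectations of $\Phi$ are given by the same products. The members of $R$ can therefore be fixed one at a time without increasing the expectation. The result has at most $(\alpha+2)t\le(\ell+\ln\ell+11)t$ objects. □

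**Theorem 6.2:** For every distance and all $n$ and $k$, a solving set of size at most
$$(\ln\mu+\ln\ln\mu+12)\,\mathit{opt},\qquad \mu=\max\{3,N/\mathit{opt}\}\le\max\{3,N/K\},$$
can be computed in deterministic polynomial time. The same holds for robust solving sets, with $\mathit{ropt}$ in place of $\mathit{opt}$.

*Proof:* Run the algorithm of Proposition 6.1 in the appropriate mode, with $Q=I$ and $t=1,\dots,N$. Keep the smallest set returned and add $O$ to it. By Proposition 4.1, this is a (robust) solving set. The run in which $t$ equals the optimum returns a set, and $|O|$ is at most the optimum. The bound follows. □

### 6.2 Data of fixed dimension

Let dist be a metric of doubling dimension at most $d$, where $d\ge1$ is a fixed integer. We may assume $I\neq\emptyset$, since otherwise $D$ is the only solving set. Then $w^*>0$, and we scale the distances so that $w^*=k$.

For $0<\theta\le1$, choose a maximal set of inliers, called *centers*, with pairwise distances greater than $\theta/2$. Assign each inlier to a center within distance $\theta/2$. This splits $I$ into *cells* of diameter at most $\theta$, which we call a *$\theta$-partition*.

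A ball of radius $r\ge\theta$ contains at most $(8r/\theta)^d$ centers. Indeed, it can be covered by that many balls of radius at most $\theta/4$, and each of these holds at most one center.

**Proposition 6.3:** A $\theta$-partition has at most $2(32/\theta)^d\,\mathit{opt}/k$ cells.

*Proof:* A set that certifies $q$ has at least $k/2$ objects in $B(q,2)$. Let $S^*$ be a minimum solving set and let $p$ be a center. Since $D$ certifies $p$, we have $|B(p,2)|\ge k/2$. Either $S^*$ contains this ball, or it certifies an object of it. In both cases $|S^*\cap B(p,4)|\ge k/2$. Each object of $S^*$ is within distance 4 of at most $(32/\theta)^d$ centers, and the bound follows by double counting. □

Thus we can afford to add a small constant fraction of $k$ objects to every cell. The scheme uses this allowance twice: first to select objects in large blocks, and then to replace distant neighbors by close ones.

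**Theorem 6.4:** For fixed $d$ and $\epsilon>0$, a solving set of size at most $(1+\epsilon)\mathit{opt}$ can be computed in deterministic polynomial time in metrics of doubling dimension at most $d$, with $n$ and $k$ part of the input.

*Proof:* It suffices to obtain the ratio $1+4\epsilon$ for rational $\epsilon\le1$. Define the constants
$$\eta=\frac{\epsilon}{4\cdot64^d},\qquad\theta=\frac\eta4,\qquad\beta=\frac\epsilon2\Big(\frac\theta{32}\Big)^d,\qquad\Lambda=\frac1\beta .$$
Note that $\beta\le\eta$ and $\Lambda\ge2/\eta+2\theta$. If $k<\Lambda$, put $u=0$ and $b=1$. Otherwise put $u=\lfloor\eta k\rfloor\ge\eta k/2$ and $b=\lfloor\beta k\rfloor$. In both cases $2u<k$ and $k/b\le2\Lambda$.

Take a $\theta$-partition and cut each cell into *blocks* of $b$ objects, with at most one smaller block per cell. A union $X$ of blocks *supports* an inlier $q$ if
$$q\in X\qquad\text{or}\qquad w_{k-u}\big(q,\,(O\cup X)\cap B(q,\Lambda)\big)<k .$$
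This property is monotone in $X$ and depends only on the blocks that meet $B(q,\Lambda)$. For $W\subseteq I$, let $f(W)$ be the least number of blocks whose union supports all of $W$.

*Step 1: few blocks suffice.* We show that
$$b\,f(I)\le(1+\epsilon)\mathit{opt}-|O|. \tag{4}$$
Let $S^*$ be a minimum solving set. If $k<\Lambda$, then $S^*-O$ is a union of blocks. It supports every inlier, because the neighbors that certify an object lie within distance $k$ of it. So (4) holds.

Suppose that $k\ge\Lambda$. In each cell $Z$ take $\lceil|S^*\cap Z|/b\rceil$ blocks, full ones first, and let $X$ be their union. Then $|X\cap Z|\ge|S^*\cap Z|$. Hence there is an injection of $S^*$ into $O\cup X$ that moves each object by at most $\theta$.

Let $q\in I-X$. Its cell is not contained in $X$, so it is not contained in $S^*$. It therefore has an object $q'$ certified by $S^*$. The $k$ nearest neighbors of $q'$ in $S^*$ have total distance less than $k$. So the nearest $k-u$ of them have total distance less than $k-u$, and each is within $k/u\le2/\eta$ of $q'$. Their images under the injection lie in $B(q,\Lambda)$, and their total distance from $q$ is less than
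$$k-u+2\theta k=k-u+\eta k/2\le k.$$
Thus $X$ supports $q$.

The number of blocks taken is at most $(\mathit{opt}-|O|)/b$ plus the number of cells. By Proposition 6.3, $b$ times the number of cells is at most $\epsilon\,\mathit{opt}$. This proves (4).

*Step 2: choosing the blocks.* We grow neighborhoods as in [14]. Put $L=2\Lambda+2$ and $U=I$. While $U\ne\emptyset$, pick $p\in U$, let $W_j=U\cap B(p,jL)$, and find the least $j\ge0$ such that
$$f(W_{j+1})\le(1+\epsilon)f(W_j).$$
Select an optimal family of blocks for $W_{j+1}$ and remove $W_{j+1}$ from $U$. Call $W_j$ the *core* of this round.

All the objects of a cell are supported by any $\lceil k/b\rceil$ of its full blocks, or by the whole cell. So each cell needs at most $\lceil2\Lambda\rceil$ blocks, and
$$f(W_j)\le\lceil2\Lambda\rceil\,\big(8(jL+1)/\theta\big)^d .$$
If the search reaches an index $j\ge1$, then $f(W_j)\ge(1+\epsilon)^{j-1}$. Hence $j$, and all the values of $f$ needed, are bounded in terms of $d$ and $\epsilon$ alone. Exhaustive search finds them in polynomial time.

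Objects in different cores are at distance greater than $L$. So no block comes within distance $\Lambda$ of two cores. An optimal family for $I$ therefore contains disjoint subfamilies supporting the cores, and the values of $f$ on the cores sum to at most $f(I)$. The union $X$ of all selected blocks supports every inlier, and
$$|X|\le(1+\epsilon)\,b\,f(I). \tag{5}$$

*Step 3: completing the set.* Take a $\frac12$-partition. From each of its cells take $2u$ objects not in $X$, or all of them if there are fewer. Let $S$ consist of these objects and of $O\cup X$. By Proposition 6.3, at most $4\eta\,64^d\,\mathit{opt}=\epsilon\,\mathit{opt}$ objects were added. With (4) and (5), this gives
$$|S|\le\big((1+\epsilon)^2+\epsilon\big)\mathit{opt}\le(1+4\epsilon)\,\mathit{opt}.$$

Let $q\notin S$. Since $X$ supports $q$, there are $k-u$ objects of $O\cup X$ with total distance less than $k$ from $q$. The nearest $k-2u$ of them have total distance less than
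$$\frac{k(k-2u)}{k-u}\le k-u .$$
As $q$ was not added, its cell in the $\frac12$-partition supplied $2u$ further objects, each within distance $\frac12$ of $q$. Hence $w_k(q,S)<k$. By Proposition 4.1, $S$ is a solving set. □

The last step needs $q\notin S$: a cell that is already entirely selected has nothing left to add. This is the situation of the polygons in Theorem 5.5. A constant ratio is nevertheless possible for the robust problem.

**Theorem 6.5:** For fixed $d$, a robust solving set of size at most $15\,\mathit{ropt}$ can be computed in deterministic polynomial time in metrics of doubling dimension at most $d$, with $n$ and $k$ part of the input.

*Proof:* Use Theorem 6.4 to compute a solving set $S$ with $|S|\le2\,\mathit{opt}\le2\,\mathit{ropt}$. Apply Proposition 6.1 in the robust mode, with $Q=S\cap I$ and $t=1,\dots,N$. Let $S'$ be the smallest set returned. For $t=\mathit{ropt}$ we have $\mu=3$, so
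$$|S'|\le(\ln3+\ln\ln3+11)\,\mathit{ropt}<13\,\mathit{ropt}.$$
The set $S$ contains $O$ and certifies the inliers outside $S$, while $S'$ certifies those inside. Hence $S\cup S'$ is a robust solving set. □

## 7 Conclusions

The NP-hardness theorem of [1] has been sharpened to an approximation threshold. Unless P = NP, the best ratio achievable in polynomial time for both kinds of solving set is $\ln(N/K)$, up to lower order terms, throughout the range $k\ge2$, $K=O(N^\gamma)$, $\gamma<1$. In fixed dimension, exact minimization is hard even on the line, solving sets can be approximated arbitrarily well, and robust solving sets in general cannot.

The results are worst case bounds, and the running times have not been optimized. The two reductions in fixed dimension use unbounded $k$, and the one on the line uses exponentially large coordinates. The best constant ratio for the robust problem remains open, as does the existence of a PTAS for it in dimensions below eight.

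## References

[1] F. Angiulli, S. Basta, and C. Pizzuti, "Distance-based detection and prediction of outliers," *IEEE Trans. Knowledge and Data Engineering*, vol. 18, no. 2, pp. 145–160, 2006.

[2] E. Knorr and R. Ng, "Algorithms for mining distance-based outliers in large datasets," in *Proc. VLDB*, 1998.

[3] S. Ramaswamy, R. Rastogi, and K. Shim, "Efficient algorithms for mining outliers from large data sets," in *Proc. SIGMOD*, 2000.

[4] F. Angiulli and C. Pizzuti, "Outlier mining in large high-dimensional data sets," *IEEE Trans. Knowledge and Data Engineering*, vol. 17, no. 2, 2005.

[5] F. Angiulli, S. Basta, S. Lodi, and C. Sartori, "Distributed strategies for mining outliers in large data sets," *IEEE Trans. Knowledge and Data Engineering*, vol. 25, no. 7, 2013.

[6] F. Angiulli, S. Basta, S. Lodi, and C. Sartori, "GPU strategies for distance-based outlier detection," *IEEE Trans. Parallel and Distributed Systems*, vol. 27, no. 11, 2016.

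[7] F. Angiulli, S. Basta, S. Lodi, and C. Sartori, "Reducing distance computations for distance-based outliers," *Expert Systems with Applications*, 2020.

[8] L.-A. Gottlieb, A. Kontorovich, and P. Nisnevitch, "Near-optimal sample compression for nearest neighbors," in *Proc. NIPS*, 2014.

[9] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014. Numbering as in arXiv:1305.1979.

[10] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[11] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Computer and System Sciences*, vol. 71, no. 4, 2005.

[12] C. Chekuri and K. Quanrud, "On approximating (sparse) covering integer programs," in *Proc. SODA*, 2019.

[13] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete & Computational Geometry*, vol. 14, 1995.

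[14] T. Nieberg and J. Hurink, "A PTAS for the minimum dominating set problem in unit disk graphs," in *Approximation and Online Algorithms (WAOA 2005)*, Springer, 2006.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[16] P. Alimonti and V. Kann, "Hardness of approximating problems on cubic graphs," in *Proc. CIAC*, LNCS 1203, 1997.
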